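# Joint PSRO on Random Games: Polylogarithmic Convergence beyond Zero-Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Policy-Space Response Oracles (JPSRO) always reaches a (coarse) correlated equilibrium, but its guarantee allows it to enumerate all $m$ policies of every player first. We ask how long it runs on a typical game. For independent Gaussian payoffs, we prove that JPSRO with the maximum Gini meta-solver, started from one policy per player, stops at an **exact** coarse correlated equilibrium after $\mathrm{polylog}(m)$ iterations with high probability. From a polylogarithmic initial pool, the same holds for correlated equilibrium. For correlated payoffs at distance $s$ from zero-sum and a suitable initial pool, we determine the iteration count to be $1/s^2$ up to a factor $\log^2 m$. In contrast, every meta-solver needs $\Omega(m)$ iterations on random zero-sum games. With three or more players, a poorly chosen equilibrium meta-solver needs $\Omega(m)$ iterations even for independent payoffs.

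## 1. Introduction

Double oracle (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) solve a large game by repeatedly solving a small meta-game and adding best responses to it. Marris et al. (2021) extended this approach to $n$-player, general-sum games. Their algorithm, JPSRO, targets a correlated equilibrium (CE) or a coarse correlated equilibrium (CCE). Their meta-solver, MG(C)CE, selects the equilibrium of largest Gini impurity.

Their convergence proof counts policies. It therefore gives a bound linear in the number $m$ of deterministic policies, which can be exponential in the size of an extensive form game. They note that the algorithm is much faster in practice.

In this work we ask whether JPSRO is fast on a typical game, and whether the choice of Gini impurity matters for its speed. In the Gaussian model of random games the answer to both questions is yes. A maximum Gini equilibrium stays so close to uniform that only a short list of policies can ever be best responses to it. The algorithm must stop by the time that list runs out. This mechanism needs joint policies that benefit all players together, and it fails in zero-sum games.

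Section 2 defines the algorithm and the model. Section 3 gives polylogarithmic bounds for JPSRO(CCE) and JPSRO(CE). Section 4 shows how the speed depends on the distance from zero-sum and on equilibrium selection. Section 5 discusses limitations, and the appendices contain full proofs.

The closest line of work studies the worst case. Zhang and Sandholm (2024) give succinct games on which double oracle takes exponentially many iterations, and Hazan and Koren (2016) prove lower bounds for general algorithms with best response oracles. Assos et al. (2023) bound the time that double oracle variants take to reach approximate equilibria in terms of combinatorial dimensions of the game. Li and Huang (2026) show that full-support meta-solvers quickly reach approximate equilibrium on one of Zhang and Sandholm's families. They ask which families admit bounds polynomial in $\log m$. We know of no earlier average-case bound for JPSRO below the trivial $O(m)$.

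A second line concerns random games. Rinott and Scarsini (2000) study pure equilibria under correlated Gaussian payoffs. Bárány et al. (2007) find Nash equilibria of random two-player games in time polynomial in $m$. Best response dynamics usually fails to converge in two-player games with independent payoffs (Amiet et al., 2021), and Mimun et al. (2022) study how correlation changes this. Optimal strategies in random two-player, zero-sum games have linear support (Jonasson, 2004), which already implies that case of our Theorem 4. Random multiplayer zero-sum games are also used as a PSRO benchmark (Li et al., 2026).

## 2. Preliminaries

### 2.1 Maximum Gini Equilibria

There are $n\ge2$ players, each with policy set $[m]$. Player $p$ receives $G_p(a)$ at the joint policy $a$. The advantage of deviating to $j$ is
$$A_{pj}(a)=G_p(j,a_{-p})-G_p(a).$$
For a vector $y$ indexed by opponent joint policies, write $G_p(j,y)=\sum_x y(x)G_p(j,x)$. Unmarked norms are Euclidean.

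A *pool* is a product $\Pi=\prod_p\Pi_p$ of nonempty subsets of $[m]$. Its *meta-game* is the restriction of $G$ to $\Pi$. We write
$$k_p=|\Pi_p|,\qquad N=|\Pi|,\qquad d_p=|\Pi_{-p}|=N/k_p,\qquad d=\min_p d_p,$$
and $u$ for the uniform distribution on $\Pi$.

A distribution $\sigma$ on $\Pi$ is a CCE of the meta-game if $\langle A_{pj},\sigma\rangle\le0$ for all $p$ and $j\in\Pi_p$. It is a CE if $\sum_x\sigma(i,x)A_{pj}(i,x)\le0$ for all $p$ and $i,j\in\Pi_p$. It is a (C)CE of the *full game* if these inequalities hold for all $j\in[m]$.

The MG(C)CE is the (C)CE of the meta-game that minimizes $\|\sigma\|$. Since $\|\sigma-u\|^2=\|\sigma\|^2-1/N$, it is also the one nearest to $u$.

### 2.2 Joint PSRO

We analyze Algorithm 2 of Marris et al. (2021) with exact payoffs and exact pure best responses. The initial pool is $\Pi^0=[k]^n$. Their algorithm has $k=1$, and larger $k$ amounts to starting from $k$ policies per player chosen without looking at the game. Iteration $t=0,1,\dots$ has three steps.

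1. The meta-solver returns a distribution $\sigma^t$ on $\Pi^t$.
2. If $\sigma^t$ is a (C)CE of the full game, the algorithm stops.
3. Each player adds a best response to each of its *queries*, with ties going to the smallest index.

In JPSRO(CCE), the only query of player $p$ is the marginal $\sigma^t_{-p}$. In JPSRO(CE), its queries are the conditionals $\sigma^t(\cdot\mid a_p=i)$ for all $i$ of positive probability. A *meta-solver* is any measurable map from a pool and its meta-game to a distribution on the pool.

Let $T$ be the iteration at which the algorithm stops. With a (C)CE meta-solver, a profitable deviation must lie outside the pool. Hence some pool grows at every $t<T$, and $T\le nm$.

### 2.3 Random Games

The payoff vectors $G(a)\in\mathbb R^n$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and may depend on $m$. Define the *distance from zero-sum* by
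$$s=\min\Big\{\sqrt{w^\top\Sigma w}\ :\ w\ge0,\ \textstyle\sum_p w_p=1\Big\}.$$
Independent payoffs, $\Sigma=I$, give $s^2=1/n$. Zero-sum games give $s=0$. Two players with correlation $\rho$ give $s^2=(1+\rho)/2$.

Throughout, $n$ is fixed. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $n$ and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

## 3. Convergence of JPSRO with MG(C)CE

### 3.1 Coarse Correlated Equilibrium

Our main result applies to every initial pool size, including $k=1$.

**Theorem 1 (Fast CCE Convergence).** *Let $\Sigma=I$ and $1\le k\le m$. With high probability, JPSRO(CCE) with the MGCCE meta-solver stops at an exact CCE of the full game after $O(\log^{43}m)$ iterations. If $k^{n-1}\ge C\log^3m$, it stops after $O(\log^4m)$ iterations.*

*Proof sketch (full proof in Appendix B).* Suppose first that every player faces at least $C\log^3m$ opponent joint policies. A slight tilt of $u$ towards high payoffs is then a CCE, so the MGCCE is close to $u$. A new best response must therefore be nearly the best policy against $u$. As the pool grows, the total payoffs of the $m$ policies are independent random walks, and few of them ever come near the lead.

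The harder case is that one pool keeps growing while the others stay small. The MGCCE need not then be close to uniform. We build a strict CCE out of the algorithm's own past queries and responses. This bounds the dual variables of the Gini program, which forces its solution to move slowly. However, most new best responses win by a definite margin, which forces the solution to move quickly. The two bounds conflict after polylogarithmically many iterations.

### 3.2 Correlated Equilibrium

JPSRO(CE) makes one query per recommendation, so its pool could double at every iteration. Marris et al. propose modifications to limit this growth. In our setting the pool stays small without them.

**Theorem 2 (Fast CE Convergence).** *Let $\Sigma=I$ and $\log^7m\le k\le m$. With high probability, JPSRO(CE) with the MGCE meta-solver adds $O(\log^6m)$ policies in total and stops at an exact CE of the full game.*

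Closeness of $\sigma$ to $u$ is not enough here, because one unusual conditional could keep producing new policies. Appendix C uses the dual variables to control every conditional.

## 4. Dependence on the Game and the Meta-Solver

For every $\Sigma$, the uniform distribution on a polylogarithmic pool is already an approximate CCE w.h.p. The next results, proved in Appendix D, show that this does not explain exact termination.

### 4.1 Distance from Zero-Sum

**Theorem 3 (Iteration Count).** *Let $s>0$ and $s^{-2}\log^7m\le k\le m^c$. With high probability, JPSRO(CCE) with the MGCCE meta-solver satisfies*
$$\frac{c}{s^2}\ \le\ T\ \le\ \frac{C\log^2m}{s^2}.$$
*The upper bound also holds for $m^c<k\le m$, under the same lower bound on $k$.*

No meta-solver can remove the dependence of the pool size on $s$.

**Theorem 4 (Lower Bound for All Meta-Solvers).** *Fix any meta-solver and any $\Sigma$. With high probability, neither version of JPSRO stops before some player holds*
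$$c\,\min\big\{m,\ (s^2\log m)^{-1/(n-1)}\big\}$$
*policies. In particular, if $s=0$ and $k=1$, then JPSRO(CCE) takes $\Omega(m)$ iterations for every $n\ge2$.*

For two players, the necessary and sufficient pool size is therefore $\min\{m,1/(1+\rho)\}$ up to logarithmic factors. MGCCE attains it from an initial pool of that order.

### 4.2 Equilibrium Selection

The convergence theorem of Marris et al. applies equally to all CCE meta-solvers. Their speeds can nevertheless differ exponentially.

**Theorem 5 (A Slow Equilibrium Meta-Solver).** *Let $n\ge3$, $\Sigma=I$ and $k\ge C\log m$. There is a meta-solver that always returns an exact CCE of the meta-game, and for which JPSRO(CCE) has $T\ge cm-k$ with high probability.*

With $k=\lceil\log^2m\rceil$, this solver takes $\Omega(m)$ iterations. MGCCE takes $O(\log^4m)$ on the same game from the same pool.

## 5. Discussion

An algorithm tailored to independent payoffs can find an exact equilibrium easily, by using a tilt like those in our proofs. MG(C)CE has no knowledge of the model and sees only the constraints of the meta-game. Marris et al. show that in nontrivial games it lies on the boundary of those constraints, so it keeps no safety margin against unseen policies. Our results show that it still finds the relevant policies quickly.

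The analysis has limits. It is asymptotic, we ran no experiments, and the exponents, especially 43, are not optimized. Only Theorem 1 gives an upper bound from a single initial policy. We do not know whether Theorems 2 and 3 need their larger initial pools. We treat pools as sets, as in the published algorithm, whereas the experiments of Marris et al. use multi-sets and a stochastic initial policy. Finally, the payoffs of different policies in an extensive form game are dependent, so our theorems do not apply directly to such games.

## 6. Conclusions

On games with independent Gaussian payoffs, JPSRO with the maximum Gini meta-solver reaches an exact equilibrium exponentially sooner than its general guarantee suggests. The speed comes from two sources: joint policies that benefit everyone, and a selection rule that stays near uniform. Removing either can restore a linear iteration count.

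## A. Probabilistic Tools

Put $L=\log m$ and $B=\sqrt{2(n+4)L}$, and assume $m$ is large. Any $O(m^{n+3})$ standard normal variables are w.h.p. all at most $B$ in absolute value. In particular, w.h.p. $|G_p(a)|\le B$ everywhere.

Let $\phi$ and $\bar\Phi$ be the normal density and upper tail. The inequality $\phi(z)\le(1+z_+)\bar\Phi(z)$ gives
$$\phi(z)=O(\sqrt L)\,\bar\Phi(z),\qquad \bar\Phi\big(z-O(L^{-1/2})\big)=O\big(\bar\Phi(z)\big)\qquad(0\le z\le\sqrt{2L}).\tag{1}$$

We use standard binomial, chi-square and Gaussian concentration bounds freely. For the analysis we let the updates continue after $T$, so that the run never consults the stopping rule.

### A.1 Removing Adaptivity

We use two standard devices. The first is to leave one policy out. For $r\notin\Pi^0_p$, the *$r$-barred run* is the run in which player $p$ best responds within $[m]\setminus\{r\}$. It reads no payoff at a joint policy with $a_p=r$, so it is independent of those payoffs. Whenever $r\notin\Pi_p^t$ in the true run, the two runs have the same pool and queries at iteration $t$.

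**Lemma 1 (Unseen Policies).** *For any $\Sigma$, w.h.p. the following holds. For all $t\le nm$, all $p$, all $r\notin\Pi^t_p$, and every query $y$ of $p$ at iteration $t$,*
$$|G_p(r,y-v)|\le B\|y-v\|\qquad\text{for } v\in\{u^t_{-p},\,u^0_{-p}\}.$$

*Proof.* Conditionally on the $r$-barred run, $G_p(r,y-v)$ is $\mathcal N(0,\|y-v\|^2)$ for each of its queries. Take a union bound over the $O(m^3)$ choices. ∎

The second device is deferred sampling, for $\Sigma=I$. Call $(G_p(r,x))_{r\in[m]}$ the *column* $(p,x)$. The run up to and including the choice of $\Pi^{t+1}$ reads only columns with $x\in\Pi^t_{-p}$. Given these, all other columns are independent standard Gaussian vectors.

Each player's columns, listed in the order they are first read, are therefore i.i.d. Hence there are independent standard Gaussian random walks $S_{pr}$ such that at every iteration
$$G_p(r,u_{-p})=S_{pr}(d_p)/d_p.$$
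W.h.p. $|S_{pr}(i)|\le B\sqrt i$ for all $p$, $r$ and $i\le m^{n-1}$. So throughout the run,
$$|G_p(r,u_{-p})|\le B/\sqrt{d_p}\qquad\text{for all }p\text{ and }r\in[m].\tag{2}$$

### A.2 Flat Queries Have Few Best Responses

Call a query $y$ of player $p$ *$R$-flat* if $d_p\ge R^2L^2$ and $\|y-u_{-p}\|\le R/d_p$.

**Lemma 2 (Few Leaders).** *Let $\Sigma=I$ and fix $R\in[\sqrt L,L^2]$. In either version of JPSRO, w.h.p. only $O(R^2L^3)$ policies are added as responses to $R$-flat queries.*

*Proof.* Fix $p$. Put $M=\lceil R^2L\rceil$ and $Z_r(i)=S_{pr}(i)/\sqrt i$, and define $\tau$ by $\bar\Phi(\tau)=2M/m$.

Fix $i\ge R^2L^2$ and consider the matrix of the first $i$ columns. Except with probability $e^{-M/4}$, at least $M$ rows have $Z_r(i)\ge\tau$. Let $g$ be the average of the $M$ rows with largest $Z_r(i)$, and let $g^\perp$ be its component orthogonal to the constant vector.

The row sums are independent of the components of the rows orthogonal to the constant vector. So $M\|g^\perp\|^2$ is chi-square with $i-1$ degrees of freedom, and $\|g^\perp\|^2\le2i/M$ except with probability $e^{-ci}$. W.h.p. both properties hold for every such $i\le m^{n-1}$.

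Let $r$ be a new best response to an $R$-flat query $y$, with $d_p=i$. Then
$$\sqrt i\,G_p(r,y)\ge\sqrt i\,\langle g,y\rangle\ge\tau-\sqrt i\,\|g^\perp\|\,R/i\ge\tau-\sqrt{2/L}.$$
By Lemma 1, $Z_r(i)$ differs from the left side by at most $BR/\sqrt i\le B/L$. Thus $Z_r(i)\ge\tau':=\tau-C/\sqrt L$.

It remains to count the walks that ever reach this level. Cover $[1,m^{n-1}]$ by $O(L^2)$ intervals of the form $[z,(1+1/L)z]$. By Lévy's maximal inequality and (1), a given $Z_r$ reaches $\tau'$ within a given interval with probability at most
$$2\bar\Phi\big(\tau'/\sqrt{1+1/L}\big)=O(M/m).$$
The walks are independent, so w.h.p. only $O(ML^2)$ of them ever reach it. ∎

## B. Proof of Fast CCE Convergence

In this section $\Sigma=I$, and we run JPSRO(CCE) with MGCCE.

### B.1 Wide Meta-Games

**Lemma 3 (Near-Uniformity).** *W.h.p., at every iteration with $d\ge L^3$, we have $N\|\sigma-u\|^2\le CL/d$.*

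*Proof.* For a fixed pool, define
$$h_q(a)=G_q(a)-\frac1{k_q}\sum_{j\in\Pi_q}G_q(j,a_{-q}),\qquad h=\sum_qh_q.$$
The vector $h_q$ is orthogonal to every function of $a_{-q}$. Hence $h$ sums to zero, and $\langle h_p,A_{pj}\rangle=-\|h_p\|^2$.

Let $\kappa=\max_pk_p=N/d$. There are at most $m^{n\kappa}$ pools with a given $\kappa$. By a union bound, w.h.p. the following hold for all pools with $d\ge L^3$.

- If $k_q\ge2$, then $N/4\le\|h_q\|^2\le2N$. Indeed, $\|h_q\|^2$ is chi-square with $N(1-1/k_q)$ degrees of freedom, and $N\ge\kappa L^3$.
- If $q\ne p$, then $|\langle h_q,A_{pj}\rangle|\le C\sqrt{\kappa L}\,\|A_{pj}\|$. Indeed, given $G_p$, this inner product is a centered Gaussian of variance at most $\|A_{pj}\|^2$.

Since $\|A_{pj}\|\le2B\sqrt N$, the second bound is $O(LN/\sqrt d)=o(N)$. Thus $\langle h,A_{pj}\rangle\le-N/8$ whenever $k_p\ge2$. A player with $k_p=1$ has $h_p=0$ and only a trivial constraint.

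For the pools of the run, (2) gives $\langle A_{pj},u\rangle\le2B/\sqrt d$. Put $\theta=16B/\sqrt d$. Then $\theta|h|\le2nB\theta=o(1)$, so $(1+\theta h)/N$ is a distribution, and it is a CCE. Its squared distance from $u$ is at most $2n^2\theta^2/N$. The MGCCE is at least as close. ∎

If also $k_p\ge\frac12\max_qk_q$, then $d_p\le2d$ and
$$\|\sigma_{-p}-u_{-p}\|^2\le k_p\|\sigma-u\|^2\le CL/d_p^2 .$$
Fix $R=C\sqrt L\ge\sqrt L$ accordingly, and put $K=\lceil R^2L^2\rceil=\Theta(L^3)$. We have shown that
$$d\ge K\ \text{ and }\ k_p\ge\tfrac12\max_qk_q\quad\Longrightarrow\quad\text{the query of }p\text{ is }R\text{-flat}.\tag{3}$$

### B.2 Narrow Meta-Games

**Lemma 4 (Escape).** *There is $T_0=O(L^{43})$ such that w.h.p. either $T<T_0$, or $d\ge K$ at iteration $T_0$.*

*Proof.* Put $\eta=L^{-7}$, $\ell=\lceil C_*L^{40}\rceil$ and $T_0=4K\ell$, with $C_*$ chosen at the end. Fix a player $q$. It suffices to rule out, w.h.p., the event that $T\ge T_0$ and $d_q<K$ at iteration $T_0$.

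Write $y_t$ and $r_t$ for the query and response of $q$. Call iteration $t$ *close* if $d_q<K$, the response $r_t$ is new, and
$$G_q(r_t,y_t)<\max_{j\ne r_t}G_q(j,y_t)+\eta.$$

**Step 1: Few iterations are close.** We use the $\varepsilon$-net theorem (Blumer et al., 1989). It says that $m'$ independent samples hit every set of probability at least $\omega$ in a class of VC dimension $V$, except with probability at most $2(2m'+1)^V2^{-\omega m'/2}$.

Take $\omega=CKL/m$. Let $E_r$ be the following event: for every set $D$ of fewer than $K$ opponent joint policies, each open half-space of $\mathbb R^D$ with Gaussian measure at least $\omega$ contains a vector $(G_q(j,x))_{x\in D}$ with $j\ne r$. These half-spaces have VC dimension at most $K$, and there are at most $m^{nK}$ sets $D$. So w.h.p. all the events $E_r$ hold.

Condition on all payoffs with $a_q\ne r$. This determines $E_r$ and the $r$-barred run. Suppose $E_r$ holds and that run has $d_q<K$ at iteration $t$, with query $y$. Put $v=\max_{j\ne r}G_q(j,y)$.

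The half-space $\{g:\langle g,y\rangle>v\}$ contains none of the other rows, so $\bar\Phi(v/\|y\|)<\omega$. By (1), the normal density beyond $v/\|y\|$ is $O(\omega\sqrt L)$. Since $\|y\|\ge K^{-1/2}$,
$$\Pr\big[v\le G_q(r,y)<v+\eta\big]=O\big(\eta\,\omega\sqrt{KL}\big).$$
Sum over $r$. The probability that $t$ is close and all $E_r$ hold is $O(\eta(KL)^{3/2})=O(1/L)$. By Markov's inequality, w.h.p. at most $T_0/32$ of the first $T_0$ iterations are close.

**Step 2: Choosing a block.** Split these iterations into $2K$ blocks of length $2\ell$. Fewer than $K/2$ blocks contain more than $\ell/4$ close iterations. On the event to be ruled out, fewer than $K$ blocks contain an addition by a player other than $q$, since each such addition increases $d_q$.

Some block therefore has at most $\ell/4$ close iterations and a constant opponent pool $D=\Pi_{-q}$. Player $q$ adds a new policy at each of its iterations. Let $I$ be the first half of this block. From now on we omit the trivial constraints of opponents who hold a single policy.

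**Step 3: A strict CCE.** For $t\in I$, let $x_t\in D$ maximize $\xi_t(x)=\sum_{p\ne q}G_p(r_t,x)$. Define two distributions on joint policies:
$$\mu=\frac1\ell\sum_{t\in I}\delta_{r_t}\otimes y_t,\qquad \nu=\frac1\ell\sum_{t\in I}\delta_{(r_t,x_t)}.$$

For any $j\in[m]$, the quantity $G_q(j,y_t)-G_q(r_t,y_t)$ is nonpositive. It is at most $-\eta$ unless $t$ is close or $r_t=j$. The $r_t$ are distinct, so
$$\langle A_{qj},\mu\rangle\le-\eta/2,\qquad\langle A_{qj},\nu\rangle\le2B.\tag{4}$$

Now let $p\ne q$ have $k_p\ge2$, and let $j\in\Pi_p$. When $r_t$ is chosen, the opponents' payoffs on $\{r_t\}\times D$ are unread, so they are independent standard normals. Consider
$$X_t=\sum_xy_t(x)A_{pj}(r_t,x),\qquad Y_t=A_{pj}(r_t,x_t).$$
Given the past, $X_t$ has mean zero.

The conditional mean of $Y_t$ is at most $-c_0$, where $c_0=1/(2\sqrt\pi(n-1))$. To see this, note that $\mathbb E[G_p(r_t,x)\mid\xi_t]=\xi_t(x)/(n-1)$. Given $x_t$, the maximum of $\xi_t$ has mean at least $1/\sqrt\pi$, and every other entry has nonpositive mean. Finally, the deviation to $j$ changes $x_t$ with probability $1-1/k_p\ge1/2$.

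Both variables are bounded by $2\max_{x\in D}|G_p(r_t,x)|$, so their conditional second moments are at most $4K$. To account for the random choice of block, define these variables in every block that starts with $d_q<K$. Center them, and set them to zero from the first iteration at which $q$ is not the only player to add a policy. They are then martingale differences.

Apply Chebyshev's inequality to the $O(K^2)$ pairs of a block and a constraint present at its start. Except with probability $O(K^3L^{16}/\ell)=o(1)$, the chosen block satisfies
$$\langle A_{pj},\mu\rangle\le L^{-8},\qquad\langle A_{pj},\nu\rangle\le-c_0+L^{-8}.\tag{5}$$

Put $\theta=\eta/(16B)$ and $\bar\sigma=(1-\theta)\mu+\theta\nu$. By (4) and (5), every constraint in the second half of the block satisfies
$$\langle A_{pj},\bar\sigma\rangle\le-\gamma,\qquad\gamma=cL^{-15/2}.$$
Also $\bar\sigma(a)\le1/\ell$ for all $a$, because each $r_t$ has total mass $1/\ell$.

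**Step 4: The Gini solution moves slowly.** We use a Pythagorean progress argument, as in totally corrective boosting (Warmuth et al., 2006). Here each iteration adds variables as well as a constraint, and $\bar\sigma$ controls their effect.

Let $t$ lie in the second half of the block. The optimality conditions of the Gini program give $\lambda$ and $\alpha\ge0$ such that, on $\Pi^t$,
$$\sigma^t=f_+,\qquad f=\lambda-\sum_{p,j}\alpha_{pj}A_{pj}.$$
Complementary slackness gives $\lambda=\langle f,\sigma^t\rangle=\|\sigma^t\|^2$. Since $\bar\sigma$ is supported on $\Pi^t$,
$$1/\ell\ge\langle\sigma^t,\bar\sigma\rangle\ge\langle f,\bar\sigma\rangle\ge\lambda+\gamma\|\alpha\|_1.$$
Thus $\|\sigma^t\|^2\le1/\ell$. Moreover $f\le\lambda+2B\|\alpha\|_1\le\Gamma:=2B/(\gamma\ell)$ at every joint policy of the full game. In particular $\sigma^t\le\Gamma$.

Suppose $t+1$ is also in the second half. The distribution $\sigma^{t+1}$ satisfies the constraints of iteration $t$, is bounded by $\Gamma$, and has fewer than $K$ new coordinates. Therefore
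$$\|\sigma^t\|^2=\lambda\le\langle f,\sigma^{t+1}\rangle\le\langle\sigma^t,\sigma^{t+1}\rangle+K\Gamma^2.$$
It follows that $\|\sigma^{t+1}-\sigma^t\|^2\le\|\sigma^{t+1}\|^2-\|\sigma^t\|^2+2K\Gamma^2$. Summing over the $\ell-1$ consecutive pairs gives
$$\sum_t\|\sigma^{t+1}-\sigma^t\|^2\le\frac{9KB^2}{\gamma^2\ell}.\tag{6}$$

**Step 5: It must also move quickly.** For at least $\ell/2$ of these pairs, iteration $t+1$ is not close. Then $r_{t+1}$ beats $r_t$ by at least $\eta$ against $y_{t+1}$, and does not beat it against $y_t$. Hence
$$\eta\le2B\|y_{t+1}-y_t\|_1\le2B\sqrt N\,\|\sigma^{t+1}-\sigma^t\|.$$
Here $N\le K(k+T_0)\le5K^2\ell$, because $k\le d_q<K$. The sum in (6) is therefore at least $\eta^2/(40B^2K^2)$. Combining the two bounds gives
$$\ell\le\frac{360K^3B^4}{\gamma^2\eta^2}=O(L^{40}).$$
The constant does not depend on $C_*$, so a large $C_*$ gives a contradiction. ∎

### B.3 Proof of Theorem 1

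Assume $T\ge T_0$, since otherwise we are done. By Lemma 4, $d\ge K$ from iteration $T_0$ onward. If $k^{n-1}\ge K$, this holds from the start, and we replace $T_0$ by zero.

Let $q$ have the largest pool at iteration $T$. It has added $J\ge T/n$ policies. Before each of its last $\lfloor J/2\rfloor$ additions, its pool was at least half as large as any other.

By (3), all but at most $T_0$ of these additions answer $R$-flat queries. Lemma 2 gives $\lfloor J/2\rfloor\le T_0+O(L^4)$. This proves both bounds. ∎

## C. Proof of Fast CE Convergence

We show that every query is $R$-flat, with $R=CL^{3/2}$, while each player has added $O(L^6)$ policies. The constant in $R$ will not depend on the constant in this $O(L^6)$. Lemma 2 then bounds the additions through the end of the current iteration by $O(R^2L^3)=O(L^6)$. Theorem 2 follows by induction on iterations.

Call $\{a\in\Pi:a_p=i\}$ the *slice* $(p,i)$, and write rms for root mean square.

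**Step 1: A strictly feasible direction.** Let $h(a)=1$ if all players have positive payoff at $a$, and $h(a)=0$ otherwise. For fixed $p$ and $i\ne j$ in $[m]$, the variables $h(i,x)A_{pj}(i,x)$, $x\in\Pi^0_{-p}$, are i.i.d. and subgaussian. Their mean is $-2^{1-n}/\sqrt{2\pi}$. So w.h.p. all these averages are at most $-2\gamma$, for a constant $\gamma>0$.

Added policies account for an $O(1/L)$ fraction of $\Pi_{-p}$, and change each average by $O(B/L)$. Hence
$$\text{the average of }hA_{pj}\text{ on slice }(p,i)\text{ is at most }-\gamma\qquad(j\ne i).\tag{7}$$
By (2), the slice average of $A_{pj}$ is at most $2B/\sqrt d$. Put $\theta=2B/(\gamma\sqrt d)$. Then $1+\theta h$ lies in the cone $\mathcal K$ of nonnegative vectors satisfying the CE constraints of the meta-game.

Let $z$ be the projection of the all-ones vector onto $\mathcal K$, so that $\mathrm{rms}(z-1)\le\theta$. For any distribution $\sigma$, we have $\min_{\lambda\ge0}\|\lambda\sigma-1\|^2=N-\|\sigma\|^{-2}$. The MGCE is therefore proportional to $z$.

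**Step 2: Bounding the dual variables.** There are multipliers $\alpha_{pij}\ge0$, satisfying complementary slackness, such that
$$z=\Big(1-\sum_pf_p\Big)_+,\qquad f_p(a)=\sum_{j\in\Pi_p\setminus\{a_p\}}\alpha_{p\,a_p\,j}A_{pj}(a).$$
Put $\beta_p(i)=\sum_{j\ne i}\alpha_{pij}$, so that $|f_p(a)|\le2B\beta_p(a_p)$. Let $\bar\beta_p$ be the average of $\beta_p$ over $\Pi_p$. Let $e_p(i)$ be the rms of $z-1$ on slice $(p,i)$.

Multiply the inequality $z-1\ge-\sum_qf_q$ by $h$ and use (7). Averaging over the whole pool, and then over one slice, gives respectively
$$\gamma\sum_q\bar\beta_q\le\theta,\qquad\gamma\beta_p(i)\le e_p(i)+2B\sum_{q\ne p}\bar\beta_q.$$
The rms of $e_p$ over $\Pi_p$ is at most $\theta$. It follows that $\mathrm{rms}(\beta_p)=O(B\theta)$.

**Step 3: Controlling every slice.** Let $\mathcal K_{pi}$ be the cone of nonnegative vectors on slice $(p,i)$ that satisfy player $p$'s constraints for recommendation $i$. The conditions above show that the restriction of $z$ to this slice is the projection of $1-\sum_{q\ne p}f_q$ onto $\mathcal K_{pi}$.

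The all-ones vector is within rms distance $\theta$ of $\mathcal K_{pi}$, and projection is nonexpansive. Hence
$$e_p(i)\le\theta+2B\sum_{q\ne p}\mathrm{rms}(\beta_q)=O(B^2\theta)=O\big(L^{3/2}/\sqrt d\big)=o(1).$$
Normalizing the slice gives the query $y$. Since $d_p\le2d$,
$$\|y-u_{-p}\|\le2e_p(i)/\sqrt{d_p}\le CL^{3/2}/d_p.$$
Finally $d_p\ge L^7\ge R^2L^2$, so $y$ is $R$-flat. ∎

## D. Proofs of the Dependence on the Game and the Meta-Solver

### D.1 Lower Bound for All Meta-Solvers

**Lemma 5 (Outside Options).** *Fix any meta-solver and any $\Sigma$. W.h.p., for every pool with all $k_p\le cm$, the output $\sigma$ satisfies*
$$\max_{r\notin\Pi_p}G_p(r,\sigma_{-p})\ge\|\sigma_{-p}\|\qquad\text{for all }p.$$
*If all $k_p\le m^{1/3}$, the right side can be replaced by $\sqrt L\,\|\sigma_{-p}\|$.*

*Proof.* Fix a pool and condition on its meta-game. The values $G_p(r,\sigma_{-p})/\|\sigma_{-p}\|$, $r\notin\Pi_p$, are independent standard normals. There are at least $m/2$ of them.

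The first claim fails with probability at most $n(1-\bar\Phi(1))^{m/2}$. There are at most $(e/c)^{cnm}$ pools, so a small $c$ suffices.

The second fails with probability at most $n\exp(-\Omega(\sqrt{m/L}))$. There are at most $\exp(nLm^{1/3})$ pools. ∎

*Proof of Theorem 4.* Let $w$ attain the minimum defining $s$, and put $W=\sum_pw_pG_p$. W.h.p. $W\le Bs$ everywhere.

Suppose the algorithm stops with largest pool size $\kappa\le cm$. Its output is a CCE of the full game. Lemma 5 gives $\langle G_p,\sigma\rangle\ge\|\sigma_{-p}\|\ge\kappa^{-(n-1)/2}$ for each $p$. Hence $\kappa^{-(n-1)/2}\le\langle W,\sigma\rangle\le Bs$, which gives the claim. ∎

### D.2 Iteration Count

Assume $k\ge L^7/s^2$. Put
$$M=\lceil L^2/s^2\rceil,\qquad H=\lceil L^3/s^2\rceil,\qquad\delta=H/k\le2L^{-4},\qquad d_0=k^{n-1}.$$
Call a pool *admissible* if it contains $\Pi^0$ and at most $H$ other policies per player. There are $e^{O(HL)}$ admissible pools. Each has $d_0\le d_p\le(1+C\delta)d_0$ and $N\le2k^n$.

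For a distribution $\alpha$ on $[n]\times[m]$, write $A_\alpha=\sum\alpha_{pj}A_{pj}$.

**Lemma 6 (Advantages Fluctuate).** *W.h.p., for all $\alpha$, the average $F(\alpha)$ of $|A_\alpha|$ over $\Pi^0$ is at least $(s+\|\alpha\|)/16$.*

*Proof.* Fix $\alpha$. Put $w_p=\sum_j\alpha_{pj}$ and $v=\|\alpha\|+\sqrt{w^\top\Sigma w}\ge\|\alpha\|+s$. Then
$$A_\alpha(a)=\sum_p\sum_{j\ne a_p}\alpha_{pj}G_p(j,a_{-p})-\sum_p(w_p-\alpha_{pa_p})G_p(a).$$
The terms of the first sum involve distinct joint policies, all different from $a$. They are therefore independent of each other and of the second sum.

Let $\epsilon(a)=\sum_p\alpha_{pa_p}$. The two sums have standard deviations at least $\|\alpha\|-\epsilon(a)$ and $\sqrt{w^\top\Sigma w}-\epsilon(a)$. So $A_\alpha(a)$ has standard deviation at least $v/2-\epsilon(a)$. The average of $\epsilon$ over $\Pi^0$ is at most $1/k=o(s)$. Hence $\mathbb EF(\alpha)\ge v/4$.

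Write $G(a)=\Sigma^{1/2}\xi(a)$ with $\xi$ standard Gaussian. By Cauchy–Schwarz, the rms of $A_\alpha$ over $\Pi^0$ is at most $nv\|\xi\|/\sqrt{d_0}$. Since $A_\alpha$ is linear in $\xi$, the function $F(\alpha)$ is $nv/\sqrt{d_0}$-Lipschitz in $\xi$. Gaussian concentration gives $F(\alpha)\ge v/8$, except with probability $e^{-cd_0}$.

To cover all $\alpha$ we use Maurey's sampling argument (Pisier, 1981). Put $Q=\lceil(32B/s)^2\rceil$. Since $QL=o(d_0)$, w.h.p. the bound holds for every average of $Q$ point masses.

Given any $\alpha$, let $\alpha'$ be the empirical distribution of $Q$ samples from it. Over this sampling, $\mathbb E|A_\alpha(a)-A_{\alpha'}(a)|\le2B/\sqrt Q\le s/16$, and $\mathbb E\|\alpha'\|\ge\|\alpha\|$. Therefore $F(\alpha)\ge(s+\|\alpha\|)/8-s/16$. ∎

Define
$$Z_{pr}=\frac1{\sqrt{d_0}}\sum_{x\in\Pi^0_{-p}}G_p(r,x),\qquad Z'_{pr}=\frac1{\sqrt{d_0}}\sum_{x\in\Pi_{-p}\setminus\Pi^0_{-p}}G_p(r,x).$$
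For each $p$, the $Z_{pr}$ are independent standard normals. For a fixed admissible pool, the $Z'_{pr}$ are independent over $r$ and have variance $O(\delta)$. Let $W$ be as in the proof of Theorem 4.

We apply Gaussian and chi-square tail bounds, with a union bound over $e^{O(HL)}$ choices and using $HL=o(d_0)$. W.h.p. every admissible pool has the following properties.

- **(a)** $\sum_{r\in J}(Z'_{pr})^2\le C\delta HL$ for every set $J$ of $H$ policies.
- **(b)** $|\langle G_p,u\rangle|\le C\sqrt{HL/N}\le C\sqrt{\delta L/d_0}$.
- **(c)** The average $g$ of any $M$ distinct rows $G_p(r,\cdot)$, restricted to $\Pi_{-p}$, has $\|g\|\le C\sqrt{d_0/M}$.
- **(d)** The restriction of $W$ to $\Pi$ has norm at most $2s\sqrt N$.

In (a), take $J$ to index the $H$ largest values of $|Z'_{pr}|$. All other values are then $O(\sqrt{\delta L})$. Applying Cauchy–Schwarz on $J$ gives, for every distribution $\alpha$,
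$$\sum_{p,r}\alpha_{pr}|Z'_{pr}|\le C\sqrt{\delta L}\,\big(1+\sqrt H\,\|\alpha\|\big).\tag{8}$$

**Lemma 7 (Distance to Uniform).** *Assume the events above. Let $\Pi$ be admissible and $1\le b\le B$. Suppose that*
$$\sum_{p,j}\alpha_{pj}|Z_{pj}|\le b\,(1+\|\alpha\|/s)$$
*for every distribution $\alpha$ on the constraints of the meta-game. Then its MGCCE satisfies $\sqrt N\,\|\sigma-u\|\le Cb/(s\sqrt{d_0})$.*

*Proof.* By (b), (8) and $\delta HL\le4/s^2$,
$$\langle A_\alpha,u\rangle\le\frac{Cb}{s\sqrt{d_0}}\,(s+\|\alpha\|).$$
By Lemma 6, the average of $|A_\alpha|$ over $\Pi$ is at least $(s+\|\alpha\|)/32$. Put $\theta=32Cb/(s\sqrt{d_0})=O(L^{-3})$. For each $\alpha$, the vector $z=1-\theta\,\mathrm{sign}(A_\alpha)$ then satisfies $\langle A_\alpha,z\rangle\le0$.

By the minimax theorem, a single $z\in[1-\theta,1+\theta]^\Pi$ satisfies all the constraints. Its normalization is a CCE within distance $2\theta/\sqrt N$ of $u$. ∎

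*Proof of Theorem 3, upper bound.* Define $\tau$ by $\bar\Phi(\tau)=2M/m$. W.h.p. each player has at least $M$ policies with $Z_{pr}\ge\tau$. Fix $p$, and let $g$ be the average of $M$ such rows.

Suppose the current pool is admissible, and put $y=\sigma_{-p}$. Lemma 7 with $b=B$ gives $\|y-u_{-p}\|\le CB/(sd_0)$. By (8) and (c),
$$\sqrt{d_0}\,\langle g,y\rangle\ge\frac{d_0}{d_p}\tau-C\sqrt{\delta L}\,\big(1+\sqrt{H/M}\big)-\frac{CB}{s\sqrt M}\ge\tau-\frac C{\sqrt L}.$$
The best response $r$ does at least as well against $y$ as $g$ does.

Next, $\|u_{-p}-u^0_{-p}\|^2=1/d_0-1/d_p\le C\delta/d_0$. Thus $\sqrt{d_0}\,\|y-u^0_{-p}\|=O(L^{-2})$. If $r$ is new, Lemma 1 gives $Z_{pr}\ge\tau-C/\sqrt L$.

By (1), w.h.p. only $O(M)$ policies satisfy this inequality, and this set does not depend on the iteration. Since $M=o(H)$, induction shows that the pool always remains admissible. Hence $T=O(M)$. ∎

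*Proof of Theorem 3, lower bound.* Let $\epsilon>0$ be a small constant. Suppose that $k\le m^{\epsilon^2/4}$ and $T\le\epsilon^2L/(nB^2s^2)$. The final pool is then admissible and has all $k_p\le m^{1/3}$.

W.h.p. the initial policies have $|Z_{pj}|\le2\sqrt{\log k}$. At most $nT$ other policies are in the pool. So for every distribution $\alpha$ on its constraints,
$$\sum\alpha_{pj}|Z_{pj}|\le2\sqrt{\log k}+B\sqrt{nT}\,\|\alpha\|\le\epsilon\sqrt L\,(1+\|\alpha\|/s).$$
Lemma 7 with $b=\epsilon\sqrt L$, together with (b) and (d), gives
$$\langle W,\sigma^T\rangle\le\big(C\epsilon+o(1)\big)\sqrt{L/d_0}.$$

However, $\sigma^T$ is a CCE of the full game. By Lemma 5, every player receives at least $\sqrt{L/d_p}\ge\sqrt{L/(2d_0)}$. This is a contradiction for small $\epsilon$. Since $B^2=\Theta(L)$, we conclude that $T\ge c/s^2$. ∎

### D.3 A Slow Equilibrium Meta-Solver

*Proof of Theorem 5.* Consider the CCEs of the meta-game in which every player has value zero. The solver returns the one of least norm if any exists, and the MGCCE otherwise.

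We claim that w.h.p. a zero-value CCE exists for every pool whose $n$ sets have a common size $\kappa\ge C\log m$. Fix such a pool and identify each $\Pi_p$ with $\mathbb Z_\kappa$. Let $\Lambda=\{a:\sum_pa_p=0\}$, so that $|\Lambda|=\kappa^{n-1}\ge\kappa^2$. For $a\in\Lambda$, define
$$v_a=\Big(\big(A_{pj}(a)\big)_{p,\ j\in\Pi_p},\ \big(G_p(a)\big)_p\Big)\in\mathbb R^{n(\kappa+1)}.$$

The vector $v_a$ depends only on the columns $(p,a_{-p})$, and different elements of $\Lambda$ use different columns. So the $v_a$ are independent and symmetric.

Wendel's (1962) sign-counting argument shows that $J$ independent symmetric vectors in $\mathbb R^V$ lie in a common open half-space through the origin with probability at most $\Pr[\mathrm{Bin}(J-1,\tfrac12)<V]$. Here this probability is at most $e^{-c\kappa^2}$. Outside that event, some convex combination of the $v_a$ vanishes, and its weights form a zero-value CCE. A union bound over $\kappa$ and the at most $m^{n\kappa}$ pools proves the claim.

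While the common pool size is at most $cm$, Lemma 5 gives every player a policy with positive payoff against its query. Every policy in the pool has payoff at most zero against that query. So the algorithm does not stop, and each player adds exactly one policy. The pool sizes stay equal, and $T\ge cm-k$. ∎
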